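# RANDOM ORTHOGONAL CONVOLUTIONS AND MOBILITY EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lebesgue decomposition of infinite orthogonal convolutions $\mu_0\vdash(\mu_1\vdash\cdots)$ with stationary ergodic factors. We assume two logarithmic integrability conditions on the $K$-transforms, and that the factors are not all two-point measures. The absolutely continuous part then lives exactly where a deterministic exponent $\chi$ is positive. If the constant term of $K_{\mu_0}$ has a conditional density, the convolution is absolutely continuous, singular continuous or atomic according as $\chi$ is positive, zero or negative. All three cases occur.

We apply this to Lenczewski's decomposition of $\mu\boxplus\nu$, for compactly supported $\mu,\nu$ other than point masses, adding independent Cauchy variables of scale $\gamma$ to its $K$-transforms. The resulting measure is almost surely absolutely continuous where an explicit function of the subordination functions at $x+i\gamma$ is positive, and atomic elsewhere. For free products of finite graphs, the same function gives the spectral type of the whole perturbed operator and the decay rate of its eigenvectors.

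## 1. Introduction

The measure associated with a Jacobi continued fraction with constant coefficients is a Wigner measure. Its absolute continuity is fragile. If we add independent uniform or Cauchy variables of a common scale to the diagonal coefficients, the measure becomes purely atomic, however small the scale [19]. For ergodic coefficients, Kotani's theorem [12,18] locates the absolutely continuous part on the set where the Lyapunov exponent vanishes.

In free probability, Lenczewski [13] found an analogue of the continued fraction. Let $F_\mu$ be the reciprocal Cauchy transform of $\mu$, and let $K_\mu(z)=z-F_\mu(z)$. His *orthogonal convolution* is defined by $K_{\mu\vdash\nu}=K_\mu\circ F_\nu$. Thus the measure $\rho=\mu_0\vdash(\mu_1\vdash\cdots)$ corresponds to the continued composition
$$F_\rho(z)=z-K_{\mu_0}(z-K_{\mu_1}(z-K_{\mu_2}(z-\ldots))).\tag{1.1}$$
Two-point factors give Jacobi continued fractions [13, Corollary 8.5]. Factors alternating between $\mu$ and $\nu$ give the subordination functions $\omega_1,\omega_2$, which satisfy $F_{\mu\boxplus\nu}=F_\mu\circ\omega_1=F_\nu\circ\omega_2$.

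Unless $\mu$ or $\nu$ is a point mass, $\mu\boxplus\nu$ has a nonzero absolutely continuous part [3]. We ask whether this part survives when the factors of the decomposition are perturbed at random. More generally, what replaces Kotani's theorem for (1.1)?

The answer is expressed by an exponent $\chi$, defined in Section 4 for ergodic sequences satisfying the integrability conditions (4.1). For two-point factors it is minus twice the usual Lyapunov exponent. For other factors it can take either sign. Suppose that the factors are not all two-point measures. Then the absolutely continuous part of $\rho$ is almost surely equivalent to Lebesgue measure on $\{\chi>0\}$. If the constant term of $K_{\mu_0}$ has a density conditionally on the remaining data, we obtain
$$\rho_{\rm ac}=\rho|_{\{\chi>0\}},\qquad \rho_{\rm sc}=\rho|_{\{\chi=0\}},\qquad \rho_{\rm pp}=\rho|_{\{\chi<0\}}.\tag{1.2}$$
The zero set, which carries the absolutely continuous part of a continued fraction, now carries the singular continuous part. It can be the whole line.

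For the free convolution the exponent can be computed. Let $\mu,\nu$ be compactly supported and not point masses. At each level of the decomposition of $\mu\boxplus\nu$, add an independent Cauchy variable of scale $\gamma$. Then the exponent at $x$ is $\chi_0(x+i\gamma)$, where
$$\chi_0(z)=\tfrac12\big(U_\mu(\omega_1(z))+U_\nu(\omega_2(z))\big).\tag{1.3}$$
Here $U_\mu$ is the Poisson integral of $\log|K_\mu'|$, with $|K_\mu'|$ understood as a possibly infinite angular derivative. The sign of this one function on the upper half-plane is therefore the phase diagram. Its zeros are the *mobility edges*, which separate the absolutely continuous part from the atoms. Theorem 6.2 distinguishes three cases:

* If both measures have two points in their support, the perturbed convolution is atomic for every $\gamma$.
* If $U_\mu$ or $U_\nu$ is infinite, it is absolutely continuous for every $\gamma$. This happens whenever $\mu$ or $\nu$ has an absolutely continuous part.
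* Otherwise, an absolutely continuous part is present exactly when $\gamma$ is below a critical value $\gamma_c\in(0,\infty)$.

To our knowledge, the Lebesgue decomposition of random orthogonal convolutions has not been studied. The closest results concern Schrödinger operators on trees. Keller, Lenz and Warzel [11] proved that absolutely continuous spectrum persists under small radially symmetric potentials on a class of non-regular trees. For transversally periodic potentials on the binary tree, whose recursion is (1.1) with three-point factors, absolutely continuous spectrum was found in [7] and localization at small and large transversal coupling in [8]. These results do not locate the transition. Mobility edges have been established for different models, including antitrees [17] and regular trees of large degree with independent site potentials [2].

In dynamics, González-Tokman and Oldfield [9] proved, under integrability assumptions, that an ergodic composition of finite Blaschke products has an attracting random fixed point in the disc exactly when it is eventually expanding on average. This parallels the two cases in our proof of Theorem 5.1, but involves no spectral parameter and no measure $\rho$. Our maps need not be rational, or even inner.

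Several tools are borrowed. The use of $\log\Im F$ as a coboundary comes from Kotani theory, and spectral averaging from Simon and Wolff [19]. Cauchy averaging is due to Lloyd [15], and a related averaging of the exponents of Blaschke products appears in [16]. Lemma 4.1 is a half-plane form of Dyakonov's reverse Schwarz–Pick inequality [6].

Section 2 collects preliminaries, and Section 3 constructs infinite orthogonal convolutions. The exponent is introduced in Section 4, and (1.2) is proved in Section 5. Section 6 treats the free additive convolution. Section 7 gives the Hilbert space realization and the application to graphs.

## 2. Preliminaries

For a probability measure $\mu$ on $\mathbb R$, let $G_\mu(z)=\int(z-s)^{-1}\mu(ds)$ and $F_\mu=1/G_\mu$. A holomorphic self-map $F$ of $\mathbb C^+$ is of the form $F_\mu$ if and only if $F(iy)/iy\to1$ as $y\to\infty$. The boolean convolution is defined by $K_{\mu\uplus\nu}=K_\mu+K_\nu$. We put $\mu^a=\delta_a\uplus\mu$, so that $K_{\mu^a}=a+K_\mu$.

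For holomorphic $f$ and real $x$, we write $f(x)=\lim_{y\downarrow0}f(x+iy)$. For self-maps of $\mathbb C^+$, this limit exists and is finite almost everywhere.

The Nevanlinna representation reads
$$K_\mu(w)=c+\int\Big(\frac1{w-s}+\frac s{1+s^2}\Big)\sigma_\mu(ds),\qquad c\in\mathbb R.$$
The measure $\sigma_\mu$ vanishes exactly when $\mu$ is a point mass, and is a single atom exactly when $\mu$ is a two-point measure. If $\mu$ has compact support, $\sigma_\mu$ is finite and has compact support. Define
$$D_\mu(w)=\int\frac{\sigma_\mu(ds)}{|w-s|^2}\in[0,\infty],\qquad w\in\mathbb C^+\cup\mathbb R.$$
This function is lower semicontinuous, and $D_\mu(t+iy)\uparrow D_\mu(t)$ as $y\downarrow0$. Since $|w-s|^2\le(1+s^2)|w+i|^2$, we have
$$D_\mu(w)\ge D_\mu(i)\,|w+i|^{-2}.\tag{2.1}$$
For $w,w'\in\mathbb C^+$, the representation and the Cauchy–Schwarz inequality give
$$-\Im K_\mu(w)=D_\mu(w)\,\Im w,\tag{2.2}$$
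$$|K_\mu(w)-K_\mu(w')|^2\le|w-w'|^2D_\mu(w)D_\mu(w').\tag{2.3}$$

Put $b(\mu)=\sup_{\Im w\ge1}|K_\mu(w)|$. This is finite, for instance, when $\mu$ has finite variance. We have
$$|K_\mu(w)|\le(1+1/y)\,b(\mu)\qquad\text{for }\Im w\ge y>0.\tag{2.4}$$
Indeed, if $y\le\Im w\le1$, apply (2.3) with $w'=\Re w+i$, and use $y^2D_\mu(w)\le D_\mu(w')\le b(\mu)$.

With a probability measure $\rho$ we associate the disjoint sets
$$\mathcal A(\rho)=\{x:F_\rho(x)\in\mathbb C^+\},$$
$$\mathcal S(\rho)=\{x:F_\rho(x)\in\mathbb R,\ D_\rho(x)=\infty\},\qquad \mathcal P(\rho)=\{x:F_\rho(x)\in\mathbb R,\ D_\rho(x)<\infty\}.$$
They do not change when $\rho$ is replaced by $\rho^a$. We use the following standard facts on rank one perturbations [19]. The density of $\rho_{\rm ac}$ is $\Im F_\rho/(\pi|F_\rho|^2)$. The singular part is carried by $\{F_\rho(x)=0\}$, and on that set $\rho(\{x\})=1/(1+D_\rho(x))$. Hence
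$$\rho_{\rm ac}=\rho|_{\mathcal A(\rho)},\qquad\rho_{\rm sc}=\rho|_{\mathcal S(\rho)},\qquad\rho_{\rm pp}=\rho|_{\mathcal P(\rho)}.\tag{2.5}$$
Moreover, for every Borel set $B$, with Lebesgue measure $|B|$,
$$\int_{\mathbb R}\rho^a(B)\,da=|B|.\tag{2.6}$$

For $w\in\mathbb C^+$, let $C_w$ be the Cauchy distribution with density $\Im w/(\pi|t-w|^2)$. For real $w$, put $C_w=\delta_w$. Recall that
$$\int\log|t-s|\,C_w(dt)=\log|w-s|\qquad(w\in\mathbb C^+,\ \Im s\le0).\tag{2.7}$$
The next two lemmas are well known (for the first, cf. [14]).

**Lemma 2.1.** *If $f$ is a holomorphic self-map of $\mathbb C^+$, then $C_{f(z)}=\int C_{f(x)}\,C_z(dx)$ for $z\in\mathbb C^+$.*

*Proof.* Let $g$ be bounded and continuous. The function $z\mapsto\int g\,dC_{f(z)}$ is bounded and harmonic, with boundary values $\int g\,dC_{f(x)}$. It is therefore their Poisson integral. ∎

**Lemma 2.2.** *Let $(Y_n,V_n)$ be a stationary ergodic sequence in $\mathbb R^2$ with $Y_n\le V_n-V_{n+1}$ and $EY_0^-<\infty$. Then $EY_0\le0$, with equality if and only if $Y_0=V_0-V_1$ almost surely.*

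*Proof.* The negative part of $V_0-V_1$ is integrable. By the ergodic theorem, $(V_0-V_n)/n$ tends almost surely to $E(V_0-V_1)\in(-\infty,\infty]$. It also tends to zero in probability. Thus $E(V_0-V_1)=0$. ∎

## 3. Infinite orthogonal convolutions

We need convergence of (1.1) with arbitrary terminal values. Contraction arguments of this kind are used for free and tree convolutions in [4,5].

**Proposition 3.1.** *Suppose that $b(\mu_n)<\infty$ for all $n\ge0$, and that $b(\mu_n)\le B$ for $n$ in an infinite set $\mathcal I$. For $z\in\mathbb C^+$, put $f_n(u)=z-K_{\mu_n}(u)$. Then*
$$w_n(z)=\lim_{N\to\infty}f_n\circ\cdots\circ f_N(u_N)$$
*exists and does not depend on the points $u_N\in\mathbb C^+$. The rate of convergence in the hyperbolic metric is controlled by $n,z,B,\mathcal I$ alone. Moreover, $w_n=F_{\rho_n}$, where $\rho_n$ is the weak limit of $\mu_n\vdash(\cdots\vdash\mu_N)$, and*
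$$w_n(z)=z-K_{\mu_n}(w_{n+1}(z)),\qquad|w_n(z)-z|\le(1+1/\Im z)\,b(\mu_n).\tag{3.1}$$

*Proof.* Let $y=\Im z$. Each $f_k$ takes values in $\{\Im u\ge y\}$. For $k\in\mathcal I$, (2.4) shows that $f_k\circ f_{k+1}$ takes values in the compact set
$$L=\{u:\Im u\ge y,\ |u-z|\le(1+1/y)B\}.$$
By the Schwarz–Pick lemma, all holomorphic maps of $\mathbb C^+$ into $L$ contract the hyperbolic metric by a common factor $r<1$, and no $f_k$ expands it.

The sets $f_n\circ\cdots\circ f_N(\mathbb C^+)$ decrease with $N$. If $[n,N]$ contains $m\ge1$ disjoint pairs $\{k,k+1\}$ with $k\in\mathcal I$, their diameter is at most $r^{m-1}\operatorname{diam}L$. This proves convergence.

The choice $u_N=z$ gives the reciprocal Cauchy transforms of the finite convolutions, which satisfy the bound in (3.1). Their limit is therefore holomorphic and satisfies $w_n(iy)/iy\to1$. The remaining assertions follow. ∎

## 4. The exponent

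**Definition 4.1.** For $\mu$ other than a point mass, put
$$U_\mu(w)=\int\log D_\mu(t)\,C_w(dt),\qquad w\in\mathbb C^+\cup\mathbb R.$$

By (2.1), this is well defined in $(-\infty,\infty]$. It equals $\log D_\mu$ on $\mathbb R$. On $\mathbb C^+$ it is either harmonic or identically infinite.

**Lemma 4.1** (cf. [6]). *For $w\in\mathbb C^+$ we have $U_\mu(w)\ge\log D_\mu(w)$, with equality if and only if $\mu$ is a two-point measure.*

*Proof.* Consider the probability measure $\eta$ and the function $h$ given by
$$\eta(ds)=\frac{\sigma_\mu(ds)}{D_\mu(w)|w-s|^2},\qquad h(s,t)=\frac{|w-s|^2}{(t-s)^2}.$$
By (2.7), $\int\log h(s,t)\,C_w(dt)=0$. Under $C_w$, the variable $(t-s)/|w-s|$ has distribution $C_u$ with $|u|=1$, and $\int\log^+|t|\,C_u(dt)\le\log|u+i|\le\log2$. Hence $\int|\log h(s,t)|\,C_w(dt)\le4\log2$, and Fubini's theorem applies.

Jensen's inequality gives
$$\log\frac{D_\mu(t)}{D_\mu(w)}=\log\int h(s,t)\,\eta(ds)\ge\int\log h(s,t)\,\eta(ds).$$
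Integrating against $C_w$ proves the inequality, with equality if $\sigma_\mu$ is a single atom. If its support contains $s\ne s'$, then $h(s,t)\ne h(s',t)$ for all but finitely many $t$, so Jensen's inequality is strict almost everywhere. ∎

**Definition 4.2.** A stationary ergodic sequence $(\mu_n)_{n\ge0}$ of random probability measures is *admissible* if
$$E\log(1+b(\mu_0))<\infty,\qquad E\log D_{\mu_0}(i)>-\infty.\tag{4.1}$$
It is *branching* if, with positive probability, the support of $\mu_0$ has at least three points.

Fix an admissible sequence. Almost surely, no factor is a point mass and Proposition 3.1 applies. Since $D_{\mu_0}(i)\le b(\mu_0)$, the variable $\log D_{\mu_0}(i)$ is integrable.

Put $\Lambda(z)=E\log|w_1(z)+i|$. By (3.1), this is finite on $\mathbb C^+$. Lemma 2.1, (2.7) and Tonelli's theorem give $\Lambda(z)=\int\Lambda(x)\,C_z(dx)$, where $\Lambda(x)=E\log|w_1(x)+i|$.

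Call $x\in\mathbb R$ *regular* if all $w_n(x)$ exist and are finite almost surely, and $\Lambda(x+iy)\to\Lambda(x)<\infty$. Almost every $x$ is regular, by Fubini's theorem and Fatou's theorem on Poisson integrals.

**Definition 4.3.** The *exponent* of the sequence is
$$\chi(z)=E\,U_{\mu_0}(w_1(z)),$$
where $z\in\mathbb C^+$ or $z$ is a regular real point.

**Proposition 4.2.** *The exponent is well defined in $(-\infty,\infty]$, and*
$$\chi(z)=\int\chi(x)\,C_z(dx),\qquad z\in\mathbb C^+.\tag{4.2}$$
*In particular, if $\chi$ is finite on $\mathbb C^+$, it is harmonic there and $\chi(x+iy)\to\chi(x)$ almost everywhere.*

*Proof.* By (2.1), the function
$$\ell(w)=\log\big(D_{\mu_0}(w)|w+i|^2/D_{\mu_0}(i)\big)$$
is nonnegative. We have
$$\chi(z)=E\int\ell\,dC_{w_1(z)}-2\Lambda(z)+E\log D_{\mu_0}(i).$$
Apply Lemma 2.1 and Tonelli's theorem to the first term. ∎

Finiteness of $U_\mu$ can be read directly from $\mu$.

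**Definition 4.4.** A compactly supported probability measure $\mu$ is *thin* if
$$\int_{\mathbb R}\log^+I_\mu(t)\,dt<\infty,\qquad\text{where }I_\mu(t)=\int\frac{\mu(ds)}{(t-s)^2}.$$

**Lemma 4.3.** *Let $\mu$ be compactly supported and not a point mass. If $\mu$ is not thin, then $U_\mu=\infty$ on $\mathbb C^+$. If $\mu$ is thin, then $g_\mu=\log^+(eD_\mu)$ is integrable on $\mathbb R$, has compact support, and*
$$U_\mu(w)\le-1+\int g_\mu\,dC_w.\tag{4.3}$$

*Proof.* Divide $\Im F_\mu=-|F_\mu|^2\Im G_\mu$ by $\Im w$ and pass to the boundary. This gives $1+D_\mu=|F_\mu|^2I_\mu$ almost everywhere. As for every self-map of $\mathbb C^+$, the boundary function $\log|F_\mu|$ is locally integrable. Both $D_\mu$ and $I_\mu$ vanish at infinity. Hence $\mu$ is thin if and only if $g_\mu$ is integrable. The assertions follow, since $\log D_\mu\le-1+g_\mu$. ∎

**Example 4.1.** A compactly supported atomic measure whose weights satisfy $\sum\sqrt{p_k}<\infty$ is thin, because $\int\log(1+p/t^2)\,dt=2\pi\sqrt p$. The ternary Cantor measure is thin, because $I_\mu(t)\le\operatorname{dist}(t,\operatorname{supp}\mu)^{-2}$. A measure with a nonzero absolutely continuous part is not thin, because $I_\mu=\infty$ almost everywhere on the set where its density is positive.

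## 5. Lebesgue decomposition

Throughout this section $(\mu_n)$ is admissible and $\rho=\rho_0$. By (2.2) and (3.1),
$$\Im w_n(z)=\Im z+D_{\mu_n}(w_{n+1}(z))\,\Im w_{n+1}(z).\tag{5.1}$$
By (2.1), the variable $\log D_{\mu_0}(w_1(z))$ has an integrable negative part, both for $z\in\mathbb C^+$ and for regular real $z$. Lemma 2.2 with $V_n=\log\Im w_n(z)$ therefore gives
$$E\log D_{\mu_0}(w_1(z))<0,\qquad z\in\mathbb C^+.\tag{5.2}$$

**Theorem 5.1.** *Let $(\mu_n)$ be admissible, let $x$ be regular, and put $d_n=D_{\mu_n}(w_{n+1}(x))$. The following statements hold almost surely.*

(i) *If $\chi(x)>0$, then $x\in\mathcal A(\rho)$.*

(ii) *If $\chi(x)<0$, then $x\in\mathcal P(\rho)$ and $n^{-1}\log(d_0\cdots d_{n-1})\to\chi(x)$.*

(iii) *If $\chi(x)=0$ and the sequence is branching, then $x\in\mathcal S(\rho)$.*

*Proof.* By (5.1), $\Im w_1(x)>0$ implies $\Im w_0(x)>0$. These events have the same probability, so by ergodicity that probability is zero or one.

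*Case 1. Almost surely, all $w_n(x)$ lie in $\mathbb C^+$.* Then (5.1) gives
$$\log d_n=\log\Im w_n(x)-\log\Im w_{n+1}(x).$$
Hence $E\log d_0=0$ by Lemma 2.2. Lemma 4.1 now shows that $\chi(x)\ge0$, and that $\chi(x)>0$ if the sequence is branching.

*Case 2. Almost surely, all $t_n=w_n(x)$ are real.* Then $\chi(x)=E\log d_0$. Apply Fatou's lemma to the nonnegative, lower semicontinuous function $\ell$ from Proposition 4.2. With (5.2), this gives
$$E\,\ell(t_1)\le\liminf_{y\downarrow0}E\,\ell(w_1(x+iy))\le2\Lambda(x)-E\log D_{\mu_0}(i).$$
This says that $\chi(x)\le0$. In particular, $0<d_n<\infty$ almost surely.

We have proved (i). We have also shown that the hypotheses of (ii) and (iii) each force Case 2. It remains to decide in that case whether $D_\rho(x)$ is finite.

Suppose that $\chi(x)=0$, and put $W_n=1+D_{\rho_n}(x)=\lim_{y\downarrow0}\Im w_n(x+iy)/y$. By (5.1) and lower semicontinuity,
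$$W_n\ge1+d_nW_{n+1}.$$
Thus $W_0<\infty$ implies $W_1<\infty$, and this event again has probability zero or one. If it had probability one, then $\log d_n<\log W_n-\log W_{n+1}$, and Lemma 2.2 would give $\chi(x)<0$. This proves (iii).

Suppose that $\chi(x)<0$. The limit in (ii) follows from the ergodic theorem, and so
$$W=1+d_0+d_0d_1+\cdots<\infty.$$
By (3.1), $K_{\mu_n}$ tends to $x-t_n$ along the curve $y\mapsto w_{n+1}(x+iy)$, which ends at $t_{n+1}$. Since $K_{\mu_n}$ takes values in a half-plane, Lindelöf's theorem shows that its nontangential limit at $t_{n+1}$ is also $x-t_n$.

Put $J(u)=|u|^2/\Im u$ for $u\in\mathbb C^+$. Letting $w'$ tend vertically to $t_{n+1}$ in (2.3) and using (2.2), we obtain Julia's inequality
$$J(x-t_n-K_{\mu_n}(u))\le d_n\,J(u-t_{n+1}).$$
The function $J$ is convex and positively homogeneous, hence subadditive. For $z=x+iy$, the maps of Proposition 3.1 therefore satisfy
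$$J(f_n(u)-t_n)\le y+d_n\,J(u-t_{n+1}).$$
Iterate this from the terminal value $u_N=t_{N+1}+iy$, and let $N\to\infty$. By Proposition 3.1,
$$\Im w_0(x+iy)\le J(w_0(x+iy)-t_0)\le yW.$$
Hence $1+D_\rho(x)\le W$, which proves (ii). ∎

**Theorem 5.2.** *Let $(\mu_n)$ be admissible and branching. Almost surely, $\rho_{\rm ac}$ is equivalent to Lebesgue measure restricted to $\{\chi>0\}$.*

*Suppose in addition that $\mu_0=\kappa^v$, where $\kappa$ is a random measure and the conditional distribution of the real variable $v$, given $(\kappa,\mu_1,\mu_2,\ldots)$, is absolutely continuous. Then (1.2) holds almost surely.*

*Proof.* Let $Z$ consist of the points $x$ which are not regular, or which do not belong to the set $\mathcal A(\rho)$, $\mathcal S(\rho)$ or $\mathcal P(\rho)$ prescribed by Theorem 5.1. By Fubini's theorem, $|Z|=0$ almost surely. This gives the first assertion.

Under the additional assumption, $\rho=(\kappa\vdash\rho_1)^v$, and $Z$ is determined by $\kappa\vdash\rho_1$. Applying (2.6) conditionally, we get $\rho(Z)=0$ almost surely. Now use (2.5). ∎

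**Example 5.1.** Let $\lambda>0$ and $K_\mu(w)=\lambda\cot w$. Put $\mu_n=\mu^{v_n}$, where the $v_n$ are independent and uniform on $[0,\pi]$. Both parts of Theorem 5.2 apply, and $D_\mu(t)=\lambda/\sin^2t$ on $\mathbb R$. Since $w_1(x)+v_1$ is independent of $v_1$, the measure $EC_{w_1(x)}$ is uniform modulo $\pi$. Therefore
$$\chi(x)=\frac1\pi\int_0^\pi\log\frac\lambda{\sin^2t}\,dt=\log4\lambda.$$
Almost surely, $\rho$ is purely atomic for $\lambda<1/4$, purely singular continuous for $\lambda=1/4$, and equivalent to Lebesgue measure for $\lambda>1/4$.

## 6. Perturbations of the free additive convolution

From now on $\mu$ and $\nu$ are compactly supported and are not point masses. We index their functions $K,D,U$ by $1$ and $2$, respectively, and write $\bar1=2$, $\bar2=1$.

Let $(v_n)_{n\ge0}$ be independent, identically distributed real variables with $E\log(1+|v_0|)<\infty$. Put
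$$\rho_{n,1}=\nu^{v_n}\vdash(\mu^{v_{n+1}}\vdash(\nu^{v_{n+2}}\vdash\cdots)),$$
and define $\rho_{n,2}$ by interchanging $\mu$ and $\nu$. Their reciprocal Cauchy transforms satisfy
$$w_{n,j}(z)=z-v_n-K_{\bar j}(w_{n+1,\bar j}(z)).\tag{6.1}$$

**Definition 6.1.** The *perturbed free convolution* is
$$\mu\boxplus_v\nu=\delta_{v_0}\uplus(\mu\vdash\rho_{1,1})\uplus(\nu\vdash\rho_{1,2}).$$

For $v=0$, this is the boolean-orthogonal decomposition of $\mu\boxplus\nu$, and $w_{n,j}=\omega_j$ [13, Theorems 8.4 and 9.3].

To make the alternating sequence stationary, choose its first letter by a fair coin. It is then ergodic, being a factor of the product of a Bernoulli shift and a cycle of length two. It is admissible, with exponent
$$\chi_v(z)=\tfrac12E\big[U_1(w_{1,1}(z))+U_2(w_{1,2}(z))\big].$$
For $v=0$ this is (1.3). Almost sure statements hold for both outcomes of the coin, so Theorem 5.1 applies to every $\rho_{n,j}$.

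**Lemma 6.1.** *Almost surely, the density of $(\mu\boxplus_v\nu)_{\rm ac}$ is positive almost everywhere on $\{\chi_v>0\}$ and zero almost everywhere on $\{\chi_v<0\}$. If $v_0$ has a density, then almost surely $\mu\boxplus_v\nu$ is absolutely continuous on the first set, atomic on the second, and gives no mass to the points which are not regular.*

*Proof.* We have $F_{\mu\boxplus_v\nu}=w_{0,1}+w_{0,2}-z+v_0$. Hence $\mathcal A(\mu\boxplus_v\nu)$ contains $\mathcal A(\rho_{0,1})\cap\mathcal A(\rho_{0,2})$, and the same holds for $\mathcal P$. These sets do not depend on $v_0$. Use Theorem 5.1(i),(ii) and argue as in Theorem 5.2. ∎

**Theorem 6.2.** *Let $\mu,\nu$ be compactly supported and not point masses. Let the $v_n$ be independent with distribution $C_{i\gamma}$, where $\gamma>0$, and put*
$$\Sigma_\gamma=\{x\in\mathbb R:\chi_0(x+i\gamma)>0\}.$$
*Almost surely, $\mu\boxplus_v\nu$ is equivalent to Lebesgue measure on $\Sigma_\gamma$ and is purely atomic outside $\Sigma_\gamma$. Its expectation is $(\mu\boxplus\nu)*C_{i\gamma}$. Moreover:*

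(i) *If $\mu$ and $\nu$ are both two-point measures, then $\Sigma_\gamma=\emptyset$ for every $\gamma$.*

(ii) *If $\mu$ or $\nu$ is not thin, then $\Sigma_\gamma=\mathbb R$ for every $\gamma$.*

(iii) *In all other cases, $\gamma_c=\sup\{\Im z:z\in\mathbb C^+,\ \chi_0(z)>0\}$ is positive and finite. The set $\Sigma_\gamma$ is a nonempty finite union of bounded open intervals for $\gamma<\gamma_c$, and is empty for $\gamma\ge\gamma_c$.*

*Proof.* Fix $z\in\mathbb C^+$. If $h$ is harmonic on $\mathbb C^+$ and bounded on $\{\Im\zeta\ge\Im z\}$, then $Eh(z-v_n)=h(z+i\gamma)$.

Let $\Phi$ be a finite composition approximating $w_{1,j}(z)$, with terminal value $i$. It is a holomorphic function of the variables $z-v_n\in\mathbb C^+$, with values in $\mathbb C^+$. For bounded continuous $g$, the function $\int g\,dC_\Phi$ is bounded and harmonic in each of these variables. Taking its expectation therefore replaces every $z-v_n$ by $z+i\gamma$. Proposition 3.1 and dominated convergence give
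$$E\,C_{w_{1,j}(z)}=C_{\omega_j(z+i\gamma)}.$$
By dominated convergence again, this extends to regular real $z$. Integrating $\log D_j$, we obtain
$$\chi_v(z)=\chi_0(z+i\gamma)\tag{6.2}$$
for all these $z$. The same averaging gives $EG_{\mu\boxplus_v\nu}(z)=G_{\mu\boxplus\nu}(z+i\gamma)$, which identifies the expectation.

In case (i), Lemma 4.1 and (5.2), applied with $v=0$, show that $\chi_0<0$ on $\mathbb C^+$. In case (ii), Lemma 4.3 shows that $\chi_0=\infty$ there.

In case (iii), $\chi_0$ is harmonic. By (3.1), $\omega_j(z)-z$ is bounded on $\{\Im z\ge\gamma\}$. Also $\int g_\mu\,dC_w\to0$ as $|w|\to\infty$, and likewise for $\nu$. Thus (4.3) gives $\chi_0(z)<0$ for all large $z$ in that half-plane. It follows that $\gamma_c<\infty$, that $\Sigma_\gamma$ is bounded, and that the real analytic function $x\mapsto\chi_0(x+i\gamma)$ has finitely many zeros.

Belinschi [3] proved that the free additive convolution of two measures other than point masses has a nonzero absolutely continuous part. Since $F_{\mu\boxplus\nu}=\omega_1+\omega_2-z$, one of the $\omega_j$ has nonreal boundary values on a set of positive measure. The unperturbed sequence is branching, so Theorem 5.2 gives $\chi_0(x)>0$ on a set of positive measure. By Proposition 4.2, $\chi_0$ is positive somewhere in $\mathbb C^+$. Hence $\gamma_c>0$.

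The set $\{\chi_0>0\}$ is open in $\mathbb C^+$, so $\Sigma_\gamma=\emptyset$ for $\gamma\ge\gamma_c$. If $\gamma<\gamma_c$, choose $z\in\mathbb C^+$ with $\chi_0(z+i\gamma)>0$. By (4.2) and (6.2),
$$\int\chi_0(x+i\gamma)\,C_z(dx)=\chi_0(z+i\gamma)>0,$$
so $\Sigma_\gamma\ne\emptyset$.

In all three cases, the points which are not regular or satisfy $\chi_0(x+i\gamma)=0$ form a deterministic Lebesgue null set. It almost surely has no mass, because the expectation of $\mu\boxplus_v\nu$ is absolutely continuous. Lemma 6.1 and (6.2) complete the proof. ∎

The existence of both phases does not depend on the Cauchy distribution.

**Proposition 6.3.** *In case (iii) of Theorem 6.2, take instead $v_n=\gamma u_n$, where the $u_n$ are independent and identically distributed with $E\log(1+|u_0|)<\infty$. For each sufficiently small $\gamma$, the measure $\mu\boxplus_v\nu$ almost surely has a nonzero absolutely continuous part. If $u_0$ has a bounded density, then for each sufficiently large $\gamma$ it is almost surely purely atomic.*

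*Proof.* Choose $z\in\mathbb C^+$ with $\chi_0(z)>0$. Almost surely, the convergence in Proposition 3.1 is uniform in $\gamma\in[0,1]$. Hence $w_{1,j}(z)\to\omega_j(z)$ as $\gamma\to0$. By (2.1) and (3.1), the variables $U_j(w_{1,j}(z))$ have a common integrable lower bound. Fatou's lemma gives $\chi_v(z)>0$ for small $\gamma$. By (4.2), $\chi_v$ is then positive on a real set of positive measure.

If the density of $u_0$ is bounded by $M$, that of $EC_{w_{1,j}(x)}$ is bounded by $M/\gamma$, since $w_{1,j}(x)+v_1$ is independent of $v_1$. By (4.3),
$$\chi_v(x)\le-1+\frac M{2\gamma}\int(g_\mu+g_\nu)\,dt.$$
Both assertions now follow from Lemma 6.1. ∎

**Example 6.1.** Let $\mu$ have finite support. Then $K_\mu$ is rational and $D_\mu=-K_\mu'$ on $\mathbb R$. Let $s_k$ be the poles of $K_\mu$, and let $c_l$ be the zeros of $K_\mu'$ in the lower half-plane, with multiplicity. Formula (2.7) gives
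$$U_\mu(w)=\log\operatorname{Var}(\mu)+2\sum_l\log|w-c_l|-2\sum_k\log|w-s_k|.$$

In particular, take $\mu=\nu=\frac14\delta_{-\sqrt2}+\frac12\delta_0+\frac14\delta_{\sqrt2}$, so that $K_\mu(w)=w/(w^2-1)$. Then
$$\chi_0(z)=2\log\frac{|\omega+i|}{|\omega^2-1|},\qquad\text{where }\omega\in\mathbb C^+\text{ solves }\ \omega+\frac\omega{\omega^2-1}=z.$$
The solution is unique by Proposition 3.1. Write $z=x+i\gamma$, $\omega=p+iq$ and $R=|\omega|^2$. The equation $\chi_0(z)=0$ becomes
$$(R-1)^2+4q^2=1+R+2q.\tag{6.3}$$
It forces $R\ge1$, since otherwise $(R-1)^2<1-R$ and $4q^2<2R+2q$. Put $\tau=(R-1)/(2q)\ge0$. Taking real and imaginary parts of the equation for $\omega$ and using (6.3), we find
$$\gamma=\frac1{2(1+\tau^2)},\qquad q^2=\gamma\big(1+(1+\tau)q\big),\qquad |x|=\frac{\gamma(R+q)\sqrt{R-q^2}}{q^2}.\tag{6.4}$$

Thus $\chi_0$ has no zeros above height $1/2$. It vanishes at $z=i/2$, where $\omega=i$, and so takes positive values arbitrarily near that point. Therefore $\gamma_c=1/2$.

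For $\gamma<1/2$, equations (6.4) and $R=1+2\tau q$ determine successively $\tau$, $q$, $R$ and a single value $|x|=x_\gamma$. Hence $\Sigma_\gamma=(-x_\gamma,x_\gamma)$. For instance, $\gamma=2/5$ gives $\tau=1/2$, $q=1$ and $R=2$, and the mobility edges are exactly $\pm6/5$.

**Remark 6.1.** The absolutely continuous part is the same, up to equivalence, for the quasi-periodic sequence $v_n=\gamma\cot(\theta+n\alpha)$ of the Maryland model [10], for irrational $\alpha/\pi$ and almost every $\theta$. Indeed, with $\theta$ uniform on $[0,\pi]$, the alternating sequence is admissible. Each $-v_n$ extends to a holomorphic function of $e^{2i\theta}$ in the unit disc, with values in $\mathbb C^+$ and value $i\gamma$ at the centre. The mean value property gives (6.2), and the first part of Lemma 6.1 holds with the same proof. We make no claim about the singular part in this case.

## 7. Free products of Hilbert spaces and graphs

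Let $X_1,X_2$ be bounded self-adjoint operators on $(\mathcal H_1,\xi_1)$ and $(\mathcal H_2,\xi_2)$, with distributions $\mu$ and $\nu$. Put $\mathcal H_j^0=\mathcal H_j\ominus\mathbb C\xi_j$. Write $X_j\xi_j=m_j\xi_j+\beta_j$ with $\beta_j\in\mathcal H_j^0$, and let $X_j^0$ be the compression of $X_j$ to $\mathcal H_j^0$. The Schur complement formula gives
$$K_j(w)=m_j+\langle(w-X_j^0)^{-1}\beta_j,\beta_j\rangle,\qquad D_j(w)=\|(w-X_j^0)^{-1}\beta_j\|^2.\tag{7.1}$$

The free product Hilbert space is
$$\mathcal H=\mathbb C\xi\oplus\bigoplus_{n\ge1}(\mathcal H_{n,1}\oplus\mathcal H_{n,2}),\qquad\mathcal H_{1,j}=\mathcal H_j^0,\quad\mathcal H_{n+1,j}=\mathcal H_j^0\otimes\mathcal H_{n,\bar j}.$$
Let $P_0$ and $P_{n,j}$ be the projections onto these summands. Put $P_n=P_{n,1}+P_{n,2}$ and $Q_n=P_0+\cdots+P_n$.

Let $X$ be the sum of the free copies of $X_1$ and $X_2$ on $\mathcal H$. It is block tridiagonal, with $X\xi=(m_1+m_2)\xi+\beta_1+\beta_2$. Its diagonal block on $\mathcal H_{n,j}$ is $X_j^0\otimes1+m_{\bar j}$, and its block from $\mathcal H_{n,j}$ to the next level is $h\mapsto\beta_{\bar j}\otimes h$. We consider
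$$H=X+\sum_{n\ge0}v_nP_n.$$
Since $X$ is bounded, $H$ is self-adjoint with core $\bigcup_nQ_n\mathcal H$.

For $n\ge1$, let $Y_n$ be the operator $Q_nHQ_n$ on $Q_n\mathcal H$, with its diagonal blocks on $\mathcal H_{n,j}$ replaced by $X_j^0\otimes1$. It is self-adjoint and does not depend on $v_n$.

**Proposition 7.1.** *Almost surely, the distribution of $H$ in the vector $\xi$ is $\mu\boxplus_v\nu$. For $n\ge1$ and $z\in\mathbb C^+$, we have $Q_n(z-H)^{-1}Q_n=M_n(z)^{-1}$, where*
$$M_n(z)=zQ_{n-1}+w_{n,1}(z)P_{n,1}+w_{n,2}(z)P_{n,2}-Y_n.\tag{7.2}$$

*Proof.* On $Q_N\mathcal H$, the operator $z-Q_NHQ_N$ has the form (7.2) with $n=N$ and with $z-v_N-m_{\bar j}$ in place of $w_{N,j}$. By (7.1), eliminating the last level by a Schur complement preserves this form and transforms the two coefficients according to (6.1).

The operators $Q_NHQ_N$ converge to $H$ on a core, hence in the strong resolvent sense. Proposition 3.1 now gives (7.2). Eliminating the first level as well, we get
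$$\langle(z-H)^{-1}\xi,\xi\rangle^{-1}=z-v_0-K_1(w_{1,1})-K_2(w_{1,2})=F_{\mu\boxplus_v\nu}(z).\qquad∎$$

The vector $\xi$ need not be cyclic, so the spectral type of $H$ requires a further argument.

**Theorem 7.2.** *Under the assumptions of Theorem 6.2, suppose that $\mathcal H_1$ and $\mathcal H_2$ are finite-dimensional. Almost surely, the spectrum of $H$ is $\mathbb R$, is purely absolutely continuous in $\Sigma_\gamma$, and is pure point outside $\Sigma_\gamma$. The pure point subspace is spanned by eigenvectors $\psi$ satisfying*
$$\lim_{k\to\infty}\frac1k\log\|P_k\psi\|^2=\chi_0(x+i\gamma)<0,\qquad\text{where }H\psi=x\psi.$$

*Proof.* The vector $\xi$ is covered by Theorem 6.2. Fix $n\ge1$ and a unit vector $\phi\in P_n\mathcal H$, with spectral measure $\rho_\phi$. For invertible $M$ and $c>0$, we have
$$\Im M\ge cP_n\quad\Longrightarrow\quad|\langle M^{-1}\phi,\phi\rangle|\le1/c.\tag{7.3}$$
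Indeed, $h=M^{-1}\phi$ satisfies $c\|P_nh\|^2\le|\langle h,\phi\rangle|\le\|P_nh\|$.

Let $Z_n$ be the set of points $x$ satisfying neither of the following conditions:

(a) $x\in\Sigma_\gamma\cap\mathcal A(\rho_{n,1})\cap\mathcal A(\rho_{n,2})$;

(b) $x\in\mathcal P(\rho_{n,1})\cap\mathcal P(\rho_{n,2})$, and for both measures the limit in Theorem 5.1(ii) exists and equals $\chi_0(x+i\gamma)<0$.

This set does not depend on $v_n$. It is almost surely Lebesgue null, by Theorem 5.1 and (6.2).

The operator $M_n(z)$ depends on $v_n$ only through the term $-v_nP_n$. Averaging $G_{\rho_\phi}(z)$ over $v_n$ replaces this term by $i\gamma P_n$. By (7.3), the averaged measure has a bounded Cauchy transform, so it is absolutely continuous. Hence $\rho_\phi(Z_n)=0$ almost surely. By taking a basis, we obtain this simultaneously for all $\phi\in P_n\mathcal H$.

At a point satisfying (a), $G_{\rho_\phi}(x+iy)$ stays bounded as $y\downarrow0$, by (7.3). Thus $\rho_\phi$ is absolutely continuous on $\Sigma_\gamma$.

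At a point satisfying (b), inequality (2.3) for $\rho_{n,j}$ gives $M_n(x+iy)=M+O(y)$, with $M$ a self-adjoint matrix. If $M$ is invertible, $G_{\rho_\phi}(x)$ is finite and real, and the set of such $x$ is $\rho_\phi$-null. Otherwise $\|M_n(x+iy)^{-1}\|\ge c/y$ for some $c>0$ and all small $y$. Since $Q_n$ has finite rank,
$$iy\,M_n(x+iy)^{-1}\to Q_n1_{\{x\}}(H)Q_n$$
in norm, so $x$ is an eigenvalue of $H$. There are only countably many eigenvalues. Thus $\rho_\phi$ is atomic outside $\Sigma_\gamma$, and the spectral type is as stated.

The vector $\xi$ is not an eigenvector. Hence the nonzero vectors $\psi=1_{\{x\}}(H)\phi$, with $\phi\in P_n\mathcal H$ and $n\ge1$, span the pure point subspace. For such a vector, $x$ satisfies (b) and $P_n\psi\ne0$.

We have $\psi=\lim_{y\downarrow0}\psi_y$, where $\psi_y=iy(x+iy-H)^{-1}\phi$. For $k\ge n$, the last level of the equation $M_{k+1}Q_{k+1}\psi_y=iy\phi$ reads
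$$(w_{k+1,j}-X_j^0\otimes1)P_{k+1,j}\psi_y=\beta_j\otimes P_{k,\bar j}\psi_y.$$
Here $D_j$ is continuous wherever it is finite. Using (7.1) and letting $y\downarrow0$, we obtain (cf. [8, (3.3)])
$$\|P_{k+1,j}\psi\|^2=D_j(w_{k+1,j}(x))\,\|P_{k,\bar j}\psi\|^2.$$
Condition (b) now gives the decay rate.

Finally, let $s$ be an eigenvalue of $X_1^0$, and let $\phi\in\mathcal H_{n,1}$ be a corresponding unit eigenvector of $X_1^0\otimes1$. Put $x=v_n+s+m_2$ and
$$h=\phi-v_{n-1}^{-1}P_{n-1}X\phi-v_{n+1}^{-1}P_{n+1}X\phi.$$
Then $\|h\|\ge1$ and
$$\|(H-x)h\|\le\|X\|(\|X\|+|x|)\big(|v_{n-1}|^{-1}+|v_{n+1}|^{-1}\big).$$
The triples $(v_{n-1},v_n,v_{n+1})$ are almost surely dense in $\mathbb R^3$. Therefore the spectrum is $\mathbb R$. ∎

**Example 7.1.** If $X_1,X_2$ are the adjacency matrices of two rooted graphs, then $X$ is the adjacency matrix of their free product [1]. The operator $H$ adds the potential $v_n$ at all words with $n$ letters. Take Cauchy variables of scale $\gamma$.

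For two complete graphs, the spectrum of $H$ is pure point for every $\gamma>0$.

For two cycles of length four, the distributions are those of Example 6.1 dilated by $\sqrt2$. Thus, on the Cayley graph of $\mathbb Z_4*\mathbb Z_4$, absolutely continuous spectrum is present exactly when $\gamma<1/\sqrt2$. The mobility edges are $\pm\sqrt2\,x_{\gamma/\sqrt2}$.

For two copies of $\mathbb Z$, the free product is the regular tree of degree four, and the potential depends on the number of syllables of a word in the free group. The arcsine law is not thin. By Theorem 6.2 and Proposition 7.1, the spectral measure at the root is almost surely equivalent to Lebesgue measure for every $\gamma>0$.
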